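# Determining the Optimal Feature Set for Imputation When the Markov Blanket Is Itself Imputed

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained imputation algorithms predict each partially observed variable from a set of features, and the Markov Blanket (MB) has been proposed as the optimal choice. An MB shields a variable when its values are known, yet these algorithms supply it with imputed values. In this paper, we determine which features are needed in that situation, for every m-graph with leaf indicators and no self-masking. When imputations are probability vectors, the answer is the *block blanket*, which is read off the biconnected components of the moral graph restricted to the partially observed variables. Repeated regression on the selected features converges to the Bayes-optimal imputation, for all positive discrete distributions on the graph, if and only if every feature set contains the block blanket. Convergence is geometric and holds under both random and systematic missingness. We also bound the loss of any smaller feature set, and give a faithful network in which omitting one column outside the MB raises the error from almost zero to almost one half. When imputations are modes or means, an entire connected component is needed.

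## 1 Introduction

Incomplete data sets are commonly repaired one column at a time. Algorithms such as MICE (Van Buuren & Groothuis-Oudshoorn, 2011) and MissForest (Stekhoven & Bühlmann, 2012) begin with a rough guess for every empty cell and repeatedly predict each column from the current contents of the others. They are applied to data that are Missing Completely At Random (MCAR), Missing At Random (MAR) or Missing Not At Random (MNAR), and by default they use every column as a feature.

With complete data, the MB of a variable is its optimal feature set (Koller & Sahami, 1996). Yu et al. (2022) brought this principle to imputation. Liu & Constantinou (2023) extended it to systematic missingness by learning MBs in the *m-graph* of Mohan et al. (2013) and passing them to MissForest, in an algorithm called MBMF. However, the conditional independence that justifies the MB refers to the true values of its members. When a member is missing, its imputation has to carry all the relevant evidence from the rest of the row. We ask whether it can. That is, *is a Markov Blanket still sufficient after it has been imputed, and if not, what replaces it?*

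We are not aware of earlier work on this question. Le Morvan et al. (2021) showed that applying the complete-data regression function to optimal imputations is generally suboptimal, whereas we allow any function of the imputations and ask which inputs it needs. Yang & Chen (2025) avoid imputed features by modelling each connected set of missing cells jointly, given its observed neighbours. Zou & Näf (2026) proved that, under regularity conditions, population MICE with all features converges to a MAR representation of the observed distribution. Their result does not concern feature selection, and its limit need not be correct under MNAR.

Two other lines of work supply ideas that we use. Firstly, the entropy of a graphical model, viewed as a function of its marginals, decomposes at cut vertices. This underlies mean-field and Bethe methods (Georges & Yedidia, 1991; Welling & Teh, 2001). It also underlies the result of Loh & Wainwright (2013) that the inverse covariance of a discrete model vanishes between variables separated by a single vertex, which is the infinitesimal form of our Lemma 1. Secondly, Kearns et al. (2025) use the orthogonality of regression residuals to show that a network of learners can aggregate information about one common label, relative to a benchmark class. Here every learner has a different label, and the benchmark is the unrestricted Bayes imputation.

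In this paper, we define the block blanket and prove that it is the unique smallest sufficient feature set for chained probabilistic imputation. Sufficiency follows from an inequality that bounds the distance to the Bayes imputation by the improvement available to local regressions. Necessity is proved for every m-graph and every omitted column. Table 1 summarises the resulting feature sets.

| What the features contain | Smallest set sufficient for all models |
|---|---|
| True values | Markov Blanket (classical) |
| Imputed probability vectors | Block blanket (Proposition 1) |
| Imputed modes or means | Component blanket (Proposition 5) |

Table 1: Optimal feature sets for discrete data.

## 2 Preliminaries

### 2.1 M-graphs and their blocks

An m-graph $\mathcal G$ is a directed acyclic graph whose nodes are the fully observed variables $\boldsymbol V^o$, the partially observed variables $\boldsymbol V^m$, and an indicator $R_i$ for each $V_i\in\boldsymbol V^m$, with $R_i=1$ when $V_i$ is missing. Let $n=|\boldsymbol V^m|$. We keep the two structural assumptions of Liu & Constantinou (2023), which allow MNAR.

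**Assumption 1.** *Indicators have no children.*

**Assumption 2.** *No variable is a parent of its own indicator.*

A *model* of $\mathcal G$ consists of finite state spaces and a strictly positive distribution $P$ that factorises over $\mathcal G$. The *family* of a node consists of that node, called its child, and the node's parents. *Column $j$* consists of $V_j$ together with $R_j$, if it exists. Features are selected by column. In particular, $MB(V_i)$ denotes the columns, other than $i$, that meet a family containing $V_i$.

Let $H$ be the undirected graph on $\boldsymbol V^m$ in which two variables are adjacent if they share a family, and let $H[M]$ be its subgraph induced by $M$. A *block* is a maximal connected subgraph with no cut vertex of its own. We use two standard facts (Diestel, 2017). Every edge, cycle, or clique with at least two nodes lies in exactly one block. In a block with at least three nodes, any node and any edge lie on a common cycle.

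### 2.2 Chained imputation

A *row* $y$ lists the indicators and the recorded values, and $M(y)$ is its set of missing variables. An *imputation* $\mu$ assigns a probability vector $\mu_j(y)$ to every variable in every row, with a point mass at each recorded value. Let $u$ be the imputation that is uniform on missing cells. The *Bayes imputation* is $m_j(y)=P(V_j=\cdot\mid y)$, and the excess log-loss of $\mu$ on $V_i$ is

$$\mathcal E_i(\mu)=\mathbb E\big[R_i\,\mathrm{KL}(m_i\,\|\,\mu_i)\big].$$

A *feature set* $F_i$ is a set of columns other than $i$. We write $\mu_{F_i}$ for their imputations and indicators. One exact *sweep* $T$ updates all missing cells by

$$(T\mu)_i=P(V_i=\cdot\mid R_i=1,\ \mu_i,\ \mu_{F_i}).$$

Thus $(T\mu)_i$ minimises $\mathcal E_i$ among all functions of $(\mu_i,\mu_{F_i})$. This scheme differs from MissForest in that it passes probabilities, retains the previous imputation of the target, and is fitted to rows in which the target is hidden. Section 3 shows how such rows are obtained from incomplete data.

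## 3 Block blanket based feature selection for imputation

**Block blanket:** Let $V_i\in M\subseteq\boldsymbol V^m$. A family is *attached* to $V_i$ in $M$ if it contains $V_i$, or if it contains two nodes of one block of $H[M]$ that contains $V_i$. Let $BB_M(V_i)$ be the columns, other than $i$, that meet an attached family. The *block blanket* is $BB(V_i)=BB_{\boldsymbol V^m}(V_i)$.

The set $BB_M(V_i)$ increases with $M$ and equals $MB(V_i)$ when $M=\{V_i\}$. The blocks of $H$ can be found in linear time (Hopcroft & Tarjan, 1973).

For example, take the edges $V_6\to V_5\to V_4$, $V_4\to V_2\to V_1$ and $V_4\to V_3\to V_1$, with all variables MCAR. Then $MB(V_1)=\{2,3\}$ and $BB(V_1)=\{2,3,4\}$. The evidence in columns 5 and 6 passes through the single variable $V_4$, whose imputation retains it. The evidence in column 4 passes through two variables, and may affect only their dependence.

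**Proposition 1.** *For any m-graph satisfying Assumptions 1 and 2, and any feature sets, the following are equivalent.*

*(a) $BB(V_i)\subseteq F_i$ for every $V_i\in\boldsymbol V^m$.*

*(b) In every model, each $m_i$ is a function of $m_{F_i}$ on the rows with $R_i=1$.*

*(c) In every model, $m$ is the only fixed point of $T$.*

*(d) In every model, $T^tu\to m$ as $t\to\infty$.*

Appendix A derives this from the next three propositions. It follows that MBs remain sufficient after imputation exactly when they coincide with the block blankets. This holds when the m-graph is a polytree, since each block then lies in one family and two families share at most one node.

To quantify sufficiency, fix $\gamma>0$ such that $P(V_i=a\mid\text{all other nodes})\ge\gamma$ for all $V_i\in\boldsymbol V^m$ and all states. Every entry of $m$ on a missing cell is then at least $\gamma$, and the same holds for $u$. Let $\chi$ be the chromatic number of $H$, let $Y$ be a random row, and put

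$$\lambda=\log\frac1\gamma,\qquad C=\frac{2\chi(1+\lambda)}{\gamma},\qquad \beta=\sum_iP\big(R_i=1,\ BB_{M(Y)}(V_i)\not\subseteq F_i\big).$$

**Proposition 2.** *Let the feature sets be arbitrary, and let $\mu$ have entries at least $\gamma$ on missing cells. Then*

$$\max_i\mathcal E_i(\mu)\ \le\ C\sum_i\big(\mathcal E_i(\mu)-\mathcal E_i(T\mu)\big)+5\lambda\beta .$$

The proof is given in Appendix B. Block blankets have $\beta=0$, so an imputation that local regression can barely improve is close to optimal given the whole row. No weak-dependence condition is required.

Proposition 2 also gives a guarantee for MBs on every m-graph. If $F_i=MB(V_i)$, a row contributes to $\beta$ only when a cycle of $H$ through $V_i$ is entirely missing. Hence $\beta=O(\alpha^3)$ on a fixed graph if all conditional missingness probabilities are at most $\alpha$.

The next result shows that no column of the block blanket can be spared.

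**Proposition 3.** *Let $j\in BB(V_i)\setminus F_i$ and $\delta>0$. There is a model with two rows $y,y'$, both missing $V_i$, such that $m_i(y)$ and $m_i(y')$ are more than $1-\delta$ apart in total variation, while*

$$m_{F_i}(y)=m_{F_i}(y')\qquad\text{and}\qquad (T^tu)_i(y)=(T^tu)_i(y')\ \text{ for all }t.$$

*This holds whatever the other feature sets are.*

The proof is given in Appendix C. Faithful parameters are dense for fixed state spaces (Meek, 1995), so there are also faithful models in which the two values of $m_{F_i}$ are arbitrarily close while those of $m_i$ stay apart. Section 4.1 gives an exact failure under faithfulness.

To fit a sweep, we combine artificial masking, as in Du et al. (2024), with inverse probability weighting, as in Liu & Constantinou (2022). Let $\pi_j=P(R_j=0\mid\text{parents of }R_j)$. Let $S_i$ be the smallest set that contains $V_i$ and, with each member $V_j$, the partially observed parents of $R_j$. Under MCAR and MAR, $S_i=\{V_i\}$. The *masked training set* of $V_i$ is built as follows.

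1. Keep the rows in which $S_i$ is recorded, with weight $(1-\pi_i)/\prod_{V_j\in S_i}\pi_j$.
2. Store $V_i$ as the label and mark it as missing.
3. Mark every other $V_j\in S_i$ as missing, independently, with probability $1-\pi_j$.

**Algorithm 1** Block Blanket Imputation

```
Input   m-graph G, data, number of sweeps t
Output  imputation rule μ
▷ Phase 1 (select features)
for each V_i in V^m do
    F_i ← BB(V_i)
    build the masked training set of V_i
▷ Phase 2 (refit)
μ ← u
repeat t times
    for each V_i in V^m do
        evaluate (μ_i, μ_{F_i}) on the masked rows of V_i
        fit a classifier h_i to the labels by weighted log-loss
    μ_i ← h_i(μ_i, μ_{F_i}) where R_i = 1, for all i at once
return μ
```

**Proposition 4.** *The probabilities $\pi_j$ are identified by test-wise deletion, and the population minimiser of each fit in Algorithm 1 is $(T\mu)_i$. Suppose each fitted classifier outputs entries at least $\gamma$ and attains the minimum of $\mathcal E_i$ over functions of its features to within $\varepsilon$. Then, with arbitrary feature sets in Phase 1, the output after $t$ sweeps satisfies*

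$$\frac1n\sum_i\mathcal E_i(\mu)\ \le\ \lambda\Big(1-\frac1{nC}\Big)^t+nC\varepsilon+5\lambda\beta .$$

*With block blankets, the last term vanishes.*

The proof is given in Appendix D.

## 4 Case studies

### 4.1 A network in which the Markov Blanket fails

We adapt the familiar parity obstruction to pooling information through beliefs (see Geanakoplos & Polemarchakis, 1982). Let $B_1,\dots,B_k$ be independent fair bits. Let their two children $A$ and $D$ each equal their parity, flipped independently with a small probability $\epsilon$. The variable $D$ is fully observed, and the others are MCAR at rate $\alpha$. Then $MB(A)$ consists of the $B_j$, and $BB(A)$ adds only $D$. Copying $D$ shows that the Bayes classification error on missing values of $A$ is at most $2\epsilon$.

Now use MBs as features. Let $y$ be a row missing $A$ and at least two of the $B_j$, and let $y'$ be $y$ with $D$ flipped. Flipping $A$, $D$ and one missing $B_j$ is a symmetry of the model that exchanges $y$ and $y'$. Every $T^tu$ respects this symmetry (Appendix C). Since there are at least two choices of $j$, each $B_l$ receives the same imputation in both rows. By induction on $t$, so does $A$.

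The two rows are equally likely and have opposite posteriors for $A$. After any number of sweeps, the classification error on missing values of $A$ is therefore at least

$$\tfrac12\big(1-(1-\alpha)^k-k\alpha(1-\alpha)^{k-1}\big).$$

For $k=10$ and missing rates of 10%, 30% and 50%, this exceeds 0.13, 0.42 and 0.49. At any fixed rate it tends to $1/2$ as $k$ grows.

The example can be made faithful. Give every variable a second binary coordinate. Draw these coordinates, independently of the first ones, from a positive faithful distribution on the same graph that is within $\epsilon$ of a point mass. Conditional mutual information adds across the two layers, so the combined model is faithful. The symmetries and the lower bound are unchanged, and the Bayes error is at most $3\epsilon$.

### 4.2 Imputation by modes or means

MissForest and MBMF store a single value in each cell. Let $\hat m_j$ be the mode of $m_j$, with a fixed rule for ties, or alternatively its mean when states are numerical. Let the *component blanket* $CB(V_i)$ be the columns, other than $i$, that meet a family intersecting the connected component of $V_i$ in $H$.

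**Proposition 5.** *In every model, $\hat m_i$ is a function of $\hat m_{F_i}$ on the rows with $R_i=1$, if and only if $CB(V_i)\subseteq F_i$.*

The proof is given in Appendix E. Even on a Markov chain of partially observed variables, point imputation thus needs every column in the worst case, whereas probability vectors need two.

### 4.3 Gaussian networks

The synthetic benchmarks of Liu & Constantinou (2023) are Gaussian. Under MCAR and MAR, such networks escape both obstructions, by a consequence of the classical Richardson iteration.

**Proposition 6.** *Let $\boldsymbol V\sim N(0,\Theta^{-1})$ factorise over $\mathcal G$, where $\Theta$ has condition number $\kappa$, and let all parents of indicators be fully observed. Suppose each sweep refits the numerical imputation $\hat x_i$ by population least squares on $\hat x_i$ and its imputed MB, over the rows with $R_i=1$. Then each sweep multiplies $\mathbb E\|\hat x-\mathbb E[\boldsymbol V\mid Y]\|^2$ by at most $\big(\frac{\kappa-1}{\kappa+1}\big)^2$.*

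The proof is given in Appendix F.

## 5 Conclusion

This paper determined the optimal feature set for imputation when the features are themselves imputed. Probability vectors carry evidence without loss across a single missing variable, but can lose it when it travels along two routes. The block blanket adds exactly the columns needed to prevent this loss, and local regression on it reaches the Bayes imputation under both random and systematic missingness.

The results assume a known m-graph, and necessity is a worst case over finite state spaces. We have not bounded the fitting error $\varepsilon$ in terms of sample size or evaluated Algorithm 1 on data. Large blocks, or large sets $S_i$ under MNAR, may make that error substantial. Future work could use Proposition 4 to select feature sets between the MB and the block blanket by balancing $\varepsilon$ against $\beta$, which can be estimated from the graph and the missingness patterns alone.

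## A Proof of Proposition 1

Assume (a), so that $\beta=0$. Each $(T\mu)_i$ is a conditional expectation of $m_i$, so its entries on missing cells are at least $\gamma$. Clearly $Tm=m$. By Proposition 2, any fixed point has zero excess loss, and hence equals $m$ because every row has positive probability. This gives (c). Proposition 4 with $\varepsilon=0$ gives (d).

Assume (c) and fix $i$. Let $\mu$ agree with $m$, except that $\mu_i=\mathbb E[m_i\mid R_i=1,m_{F_i}]$ on missing cells. For $l\ne i$, the features of $V_l$ include $m_l$, so $(T\mu)_l=m_l$. Also $(T\mu)_i=\mu_i$, because $\mu_i$ is a function of $\mu_{F_i}=m_{F_i}$. Hence $\mu=m$, which gives (b).

Finally, Proposition 3 shows that (b) and (d) both fail if (a) fails. ∎

## B Proof of Proposition 2

For a vector $\phi$, write $\operatorname{osc}\phi=\max\phi-\min\phi$. If $Q$ and $Q'\propto Q\exp\sum_j\phi_j(x_j)$ are positive distributions on a product space, with marginals $Q_j$ and $Q'_j$, then

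$$\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q)=\sum_j\langle\phi_j,Q'_j-Q_j\rangle. \tag{1}$$

In particular, if their marginals agree, then $Q=Q'$ and every $\phi_j$ is constant.

For a row $y$ with missing set $M$, let $P_y$ be the conditional distribution of the missing values. Let $Q_y$ minimise $\mathrm{KL}(\cdot\|P_y)$ among distributions with marginals $\mu_j(y)$, as in Csiszár (1975). The product of these marginals is feasible and positive, so the minimiser is positive. Lagrange multipliers then give

$$Q_y(x_M)\propto P_y(x_M)\exp\sum_{j\in M}\theta_j(x_j).$$

Put $\omega_j=\operatorname{osc}\theta_j$ and $\Delta=\mathbb E\,\mathrm{KL}(P_Y\|Q_Y)$. Data processing and (1) give

$$\max_i\mathcal E_i(\mu)\ \le\ \Delta\ \le\ \sum_i\mathbb E\big[R_i\langle\theta_i,\mu_i-m_i\rangle\big]. \tag{2}$$

Call a row with $R_i=1$ *good for $i$* if $BB_{M(y)}(V_i)\subseteq F_i$, and *bad* otherwise.

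**Lemma 1.** *If two rows are good for $i$ and have the same features $(\mu_i,\mu_{F_i})$, their vectors $\theta_i$ differ by a constant.*

*Proof.* Let the missing sets be $M$ and $M'$. In a block of $H[M]$ containing $V_i$, every other node belongs to a column of $F_i$, and so lies in $M'$ as well. The block is therefore contained in a block of $H[M']$. By symmetry and maximality, both rows have the same blocks at $V_i$. Let $U$ be their union.

The rows thus have the same attached families, with the same recorded values. The missing members of an attached family form a clique that contains $V_i$ or an edge of one of these blocks, so they lie in $U$. The product of the attached factors is therefore the same function $\Psi(x_U)$ in both rows.

Delete the edges of these blocks from $H[M]$. This isolates $V_i$. No remaining component contains two nodes of $U$. Otherwise, a shortest remaining path between distinct nodes of $U$, closed up through the deleted edges, would give a cycle with edges in different blocks. The missing members of any unattached family lie in one remaining component and exclude $V_i$. Summing out $M\setminus U$, one component at a time, gives

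$$Q_y(x_U)\propto\Psi(x_U)\exp\Big(\theta_i(x_i)+\sum_{j\in U\setminus\{i\}}\phi_j(x_j)\Big)$$

for some $\phi_j$. The same form holds for the other row. The marginals on $U$ agree, so (1) proves the claim. ∎

**Lemma 2.** *In every row, $\operatorname{osc}(\theta_i-\log\mu_i)\le\lambda$ and $\omega_i\le2\lambda$ for $i\in M$, and $\sum_{i\in M}\omega_i^2\le2C\,\mathrm{KL}(P_y\|Q_y)$.*

*Proof.* Fix the other missing values, and let $p$ and $q$ be the conditional distributions of $V_i$ under $P_y$ and $Q_y$. Then $q\propto pe^{\theta_i}$ and $\gamma\le p_a\le1$, so

$$q_ae^{-\theta_i(a)}\le\gamma^{-1}q_be^{-\theta_i(b)}\quad\text{for all states }a,b.$$

Averaging over the other values under $Q_y$ gives the first claim. The second follows from $\mu_i\ge\gamma$.

Let $v_a=\log(q_a/p_a)$. This vector has oscillation $\omega_i$ and $\min v\le0\le\max v$. Hence $|v_a|\le2\lambda$ and $\sum_av_a^2\ge\omega_i^2/2$. The elementary inequality $e^v-1-v\ge v^2/(2+|v|)$ gives

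$$\mathrm{KL}(p\|q)=\sum_ap_a(e^{v_a}-1-v_a)\ge\frac{\gamma\,\omega_i^2}{4(1+\lambda)}.$$

Under both $P_y$ and $Q_y$, the missing variables in one colour class of $H$ are independent given the others. By the chain rule, the sum of these lower bounds over a class is at most $\mathrm{KL}(P_y\|Q_y)$. Summing over the $\chi$ classes proves the last claim. ∎

Define $\tilde\theta_i$ as a function of the features of $V_i$. For a feature value attained by a good row, use $\theta_i$ from one such row, and otherwise use zero. On good rows, $\theta_i-\tilde\theta_i$ is constant by Lemma 1. On all rows, Lemma 2 gives $\operatorname{osc}\tilde\theta_i\le2\lambda$. It also gives $\operatorname{osc}(\theta_i-\tilde\theta_i)\le2\lambda$, since either $\tilde\theta_i=0$ or both vectors are within oscillation $\lambda$ of the same $\log\mu_i$.

Consider the classifier

$$h_i\propto\mu_i\exp(-\eta\tilde\theta_i),\qquad\eta=2/C. \tag{3}$$

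Hoeffding's lemma, applied to its normalising constant, gives

$$\mathrm{KL}(m_i\|\mu_i)-\mathrm{KL}(m_i\|h_i)\ \ge\ \eta\langle\tilde\theta_i,\mu_i-m_i\rangle-\frac{\eta^2}{8}(\operatorname{osc}\tilde\theta_i)^2 .$$

The exact sweep does at least as well as (3) in expectation. Multiply by $R_i$, take expectations and sum over $i$. By (2) and Lemma 2,

$$\sum_i\big(\mathcal E_i(\mu)-\mathcal E_i(T\mu)\big)\ \ge\ \eta(\Delta-2\lambda\beta)-\frac{\eta^2}{8}\big(2C\Delta+4\lambda^2\beta\big)\ \ge\ \frac{\Delta-5\lambda\beta}{C},$$

where the last step uses $C\ge2\lambda$. The first inequality in (2) completes the proof. ∎

This argument, and hence the bound in Proposition 4, only requires the learner to compete with (3). With block blankets, that rule is determined by the attached factors and is smooth in the imputed probabilities for each missingness pattern.

## C Proof of Proposition 3

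**Conventions.** Write $A=V_i$, and take attachment in $\boldsymbol V^m$. Let $D=V_j$ if $V_j$ lies in an attached family, and $D=R_j$ otherwise.

We specify $y$ by its missing set, with all recorded variables equal to 0. A *flag* for a condition on its parents is a binary node that takes its value in $y$ exactly when the condition holds. Any node not otherwise specified is an independent fair bit. To *flip* $D$ in $y$ means to record $V_j=1$ if $D=V_j$, and to hide $V_j$ if $D=R_j$. In the latter case, $V_j$ lies in no family used below, so hiding its value has no further effect.

We first construct distributions with zeros, under which $y$ and $y'$ have positive probability. Mixing every conditional distribution with a small multiple of the uniform distribution then gives a model. This preserves all symmetries used below and changes the two posteriors arbitrarily little.

**Case 1: some family contains both $A$ and $D$.** A family can *link* two of its binary members. If one of them is its child, that node copies the other. Otherwise, its child is a flag for their equality.

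Link $A$ and $D$, let $M(y)=\{A\}$, and flip $D$ to obtain $y'$. Then $A=0$ in $y$ and $A=1$ in $y'$. All columns other than $i$ and $j$ are recorded and equal in the two rows. Hence $m_{F_i}$ agrees on them, and so does $(T^tu)_i$ by induction on $t$.

**Case 2: no family contains both.** Then $D$ lies in a family $f_0$ that contains both ends of an edge of a block at $A$. This edge avoids $A$, so the block has a cycle through it and $A$. Label the edge with $f_0$, and label each other edge of the cycle with a family containing its ends. The labels at $A$ differ from $f_0$.

Merge consecutive edges with equal labels. We obtain a *ring*, meaning a cyclic sequence

$$z_1,f_1,z_2,f_2,\dots,z_k,f_k\qquad(k\ge2)$$

with distinct nodes $z_t$, where $z_t,z_{t+1}\in f_t$ and $f_{t-1}\ne f_t$. Let $Z$ be its set of nodes and $\mathcal F$ its set of families. These families are attached, they include $f_0$, and at least one contains $A$. Each of $A$ and $D$ may or may not lie in $Z$.

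*Step 1: linear forms.* For every sufficiently large prime $p$, there are linear forms $\ell_f$ over $\mathbb F_p$, one for each $f\in\mathcal F$ and in the variables $(x_z)_{z\in Z\cap f}$, with three properties.

1. The coefficients of each $\ell_f$ sum to zero.
2. The relation $\sum_f\ell_f=0$ holds and is the only linear relation up to scale.
3. If the child of $f$ is $z\in Z$, then $x_z$ has a nonzero coefficient in $\ell_f$.

Start over the integers with

$$\ell_f^0=\sum_{t:\,f_t=f}(x_{z_t}-x_{z_{t+1}}).$$

Property 1 is clear. A relation $\sum_fc_f\ell_f^0=0$ holds exactly when $c_{f_t}=c_{f_{t-1}}$ for all $t$, which gives property 2.

Property 3 fails at $z_b$ only if its own family is some $f_a\notin\{f_{b-1},f_b\}$. In that case $z_{a+1},f_{a+1},\dots,z_b,f_a$ is also a ring. Let $\ell^b_f$ be its forms, defined in the same way. They have property 1 and sum to zero. The coefficient of $x_{z_b}$ in the form of $f_a$ is the only one that is nonzero in $\ell^b$ and zero in $\ell^0$.

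Put $\ell=N\ell^0+\sum_b\ell^b$, summing over the failures. For a large integer $N$, property 3 holds. The rank is still $|\mathcal F|-1$, because a nonzero minor of $\ell^0$ is the leading coefficient, in $N$, of the corresponding minor of $\ell$. Reduction modulo any sufficiently large prime preserves all three properties.

*Step 2: the distribution.* Each $z\in Z$ carries a symbol $x_z\in\mathbb F_p$. The variable $A$ carries a symbol $s\in\mathbb F_p$, in addition to $x_A$ if $A\in Z$. Let $f^*$ be the family of $A$ if it lies in $\mathcal F$, and otherwise any member of $\mathcal F$ containing $A$. Assign the equation $\ell_{f^*}=s$ to $f^*$, and $\ell_f=0$ to each other $f\in\mathcal F$. The child of each family in $\mathcal F$ enforces its equation:

- If the child is $A$, it draws $x_A$ uniformly, when present, and sets $s=\ell_{f^*}$.
- If the child is $z\in Z\setminus\{A\}$, it solves the equation for $x_z$, using property 3.
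- Any other child is a flag for the equation.

Nodes of $Z\cup\{A\}$ whose own families are not in $\mathcal F$ are uniform. Let $M(y)=Z\cup\{A\}$. This row has positive probability, as the all-zero assignment shows. It forces all equations, and summing them gives $s=0$.

*Step 3: the second row.* There are three possibilities.

(i) $D\notin Z$ and its own family lies in $\mathcal F$. Then $D$ is a flag, and we flip it. Exactly one equation fails in $y'$, so $s\ne0$.

(ii) $D\notin Z$ and its own family is not in $\mathcal F$. Then $D$ is a fair bit and a parent in $f_0$. Change the equation of $f_0$ to $\ell_{f_0}=D$, which does not affect $y$, and flip $D$. Then $s=-1$ in $y'$.

In both (i) and (ii), $y'$ has positive probability, because by property 2 the forms attain every tuple of values with sum zero.

(iii) $D\in Z$. Give $D$ an extra state $*$, taken with probability $\rho$ regardless of its parents. When $D=*$, every child of $D$ is uniform. Let $y'$ be $y$ with $D$ recorded as $*$. As $\rho\to0$, we have $P(s=0\mid y)\to1$.

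In $y'$, the factors of all families containing $D$ are constant. Each other factor from $\mathcal F$ is a constant multiple of the indicator that its equation holds, or that it fails if its child is $R_j$. These families form a proper subset of $\mathcal F$, so their forms are linearly independent by property 2. Every value of $s$ therefore has the same positive number of solutions, and $P(s=0\mid y')=1/p$.

Taking $p$ large, then $\rho$ small, and then the mixing weight small, makes the two posteriors of $A$ more than $1-\delta$ apart in all three cases.

*Step 4: the features agree.* Let $\sigma$ add 1 to every $x_z$, while fixing $s$, the state $*$ and all other nodes. By property 1, it preserves $P$. Say that $\mu$ *respects* $\sigma$ if

$$\mu_l(\sigma r)(\sigma a)=\mu_l(r)(a)$$

for every row $r$, variable $V_l$ and state $a$. Both $m$ and $u$ respect $\sigma$. If $\mu$ does, then $\sigma$ permutes the classes of rows with equal features and preserves probabilities, so $T\mu$ does too.

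The rows $y$ and $y'$ are fixed by $\sigma$. Any imputation that respects $\sigma$ is therefore uniform, in both rows, on every variable of $Z\setminus\{A,D\}$. Every remaining column other than $i$ and $j$ is recorded and equal in the two rows. Hence $m_{F_i}$ and every $(T^tu)_{F_i}$ agree on $y$ and $y'$. By induction on $t$, so does $(T^tu)_i$. ∎

## D Proof of Proposition 4

By Assumption 1, the indicators are independent given $\boldsymbol V$. By Assumption 2, the event that the parents of $R_j$ are recorded does not involve $R_j$. Conditioning on this event therefore leaves $\pi_j$ unchanged, which proves identification.

In a kept row, every $\pi_j$ with $V_j\in S_i$ is a function of recorded values, by the definition of $S_i$. Given $\boldsymbol V$, a row is kept with probability $\prod_{V_j\in S_i}\pi_j$, independently of the indicators outside $S_i$. This cancels the denominator of the weight. The numerator and the masking restore the conditional law of the indicators in $S_i$, restricted to $R_i=1$. The weighted expectation of any function $\varphi$ of the label and the masked row is thus $\mathbb E[R_i\varphi(V_i,Y)]$. Applying this to the log-loss shows that the population fit is $(T\mu)_i$.

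Let $e_t$ be the average excess loss after $t$ sweeps. Then $e_0\le\lambda$, and Proposition 2 gives

$$e_{t+1}\le e_t-\frac{e_t-5\lambda\beta}{nC}+\varepsilon .$$

Since $nC>1$, iterating this inequality proves the bound. ∎

## E Proof of Proposition 5

The posterior of $V_i$ depends only on the factors whose families meet its component. If $CB(V_i)\subseteq F_i$, the features reveal which members of these families are recorded, and their values. They therefore determine $m_i$.

Conversely, let $j\in CB(V_i)\setminus F_i$. Let $D=V_j$ if $V_j$ lies in a family meeting the component, and $D=R_j$ otherwise. Take a shortest sequence $V_i=z_0,z_1,\dots,z_k=D$ in which $z_0,\dots,z_{k-1}\in\boldsymbol V^m$ and consecutive nodes share a family. No family contains two nonconsecutive nodes of this sequence. We can therefore link every consecutive pair through a distinct family, as in Appendix C, with all flags outside the sequence.

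Let $M(y)=\{z_0,\dots,z_{k-1}\}$, and flip $D$ to obtain $y'$. After a small uniform mixing, $V_i$ is 0 with probability close to one in $y$, and 1 with probability close to one in $y'$.

For each of $z_1,\dots,z_{k-1}$, split state 1 into equally likely states $\pm1,\dots,\pm N$ that its children treat alike. Its posterior mean is then 0 in both rows. State 0 keeps its positive posterior probability, while every other state has probability at most $1/(2N)$. For large $N$, its mode is also 0 in both rows. Thus $\hat m_{F_i}$ agrees on $y$ and $y'$, while $\hat m_i$ does not. ∎

## F Proof of Proposition 6

Let $\hat m=\mathbb E[\boldsymbol V\mid Y]$. The indicators depend only on fully observed variables, so $\hat m$ is the Gaussian conditional mean and $(\Theta\hat m)_M=0$ in each row.

Let $a$ and $b$ be the smallest and largest eigenvalues of $\Theta$. Since $\Theta_{ij}=0$ for $j\notin MB(V_i)\cup\{i\}$, the rule $\hat x_i-\frac{2}{a+b}(\Theta\hat x)_i$ is linear in the permitted features. The error $d=\hat x-\hat m$ vanishes outside $M$, and this rule replaces $d_M$ by

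$$\Big(I-\frac{2}{a+b}\Theta_{MM}\Big)d_M.$$

The eigenvalues of $\Theta_{MM}$ lie in $[a,b]$, so this matrix has norm at most $(\kappa-1)/(\kappa+1)$. Least squares does at least as well for each $i$, because

$$\mathbb E[R_i(V_i-h)^2]=\mathbb E[R_i(V_i-\hat m_i)^2]+\mathbb E[R_i(\hat m_i-h)^2]$$

for every square-integrable function $h$ of the row. ∎
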